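# Energy Limits of Over-the-Air Aggregation in Massive MIMO: When Common Pilots and Channel Echoes Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax error of federated aggregation over an i.i.d. Rayleigh block fading uplink whose realization is initially unknown to the receiver. There are $K$ clients and $M$ receive antennas. In each of $R$ rounds the clients draw fresh i.i.d. updates with entries in $[-1,1]$. There are $T$ model coordinates per fading block, and each client may spend energy at most $P$ per block. We prove three results on the mean squared error per coordinate. The two asymptotic ones assume that the stated error tends to zero.

First, consider arbitrary codes that use neither transmitter channel knowledge nor feedback within a round. If $K\to\infty$, $M/K\to\infty$ and $KP$ stays bounded, the minimax error is asymptotic to

$$\frac1R\left(\frac1K+\frac{T}{2M(\sqrt{1+KP}-1)^2}\right).$$

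Random orthogonalization with one noisy common pilot attains this value, so coding of any length brings no first-order gain. Second, for arbitrary interactive protocols with channel reciprocity, we determine the minimax error up to absolute constants for all parameter values. Third, when $K,M,KP\to\infty$ and channel noise dominates sampling noise, the optimal array gain of interactive protocols is asymptotic to $(\sqrt K+\sqrt M)^2$. Iterated channel echoes attain it.

## I. Introduction

Over-the-air computation (AirComp) lets a federated learning (FL) server read the average of many updates from their superposition. It needs channel state information (CSI), and acquiring CSI separately for every client becomes expensive as the system grows.

Wei, Shen, Yang and Poor [1] proposed two inexpensive alternatives for a base station (BS) with many antennas. In *random orthogonalization*, all clients send the same pilot, and the BS projects their uncoded updates onto the resulting sum channel. In the *channel echo* design, the BS first returns the sum channel through the reciprocal downlink. The analysis in [1] takes the sum channel to be known perfectly. Its benchmark is a Cramér–Rao bound for the proposed signals over a known channel.

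This leaves open whether those signals are the right ones. A pilot consumes energy and carries no data. Clients could instead modulate covariances, code across many fading blocks, or refine a beam with the BS while sending data. A converse must cover all these choices and charge for the CSI that each one acquires.

We prove such converses for i.i.d. Rayleigh fading, bounded i.i.d. updates, clients that keep no state between rounds, and a hard energy limit per block.

- **Blind codes.** With many clients, many more antennas, bounded total energy per block and vanishing error, random orthogonalization is minimax optimal, including the constant (Theorem 1). The comparison covers all encoders without CSI or feedback within a round, at every model dimension and code length.
- **Interactive protocols.** For all parameter values, the best array gain has order $K+M\min\{1,KP\}$ (Theorem 2). This gives the uplink power scaling law for aggregation.
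- **Channel echoes.** When $K,M,KP$ grow and the error is small but dominated by channel noise, repeated echoes are optimal among all interactive protocols, including the constant (Theorem 3).

The main tool is a linearization lemma that is uniform in the dimension and code length. It shows that superposition amplifies only the part of a codeword's outer product that is linear in the data. A matrix inequality then shows that this part is largest when one direction acts as a pilot.

Section II reviews earlier work and Section III defines the problem. Sections IV and V give the designs. Section VI states the theorems, and Section VII concludes. Proofs are in the appendices.

## II. Related Works

**AirComp with limited CSI.** Multiple receive antennas were used in place of transmitter CSI in [2], [3] and [1]. Phase-only compensation was analyzed in [4], and unbiased noncoherent aggregation in [5]. These works analyze particular signaling families.

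**Converses for estimation over multiple access channels.** Gastpar [6] proved exact optimality of uncoded transmission in a Gaussian sensor network. Lee, Barnes and Özgür [7] obtained minimax bounds for over-the-air estimation, and Jha [8] treated optimization. These are the closest converses, and they assume known channel gains. Our reduction to Fisher information follows [7], [9].

**The cost of learning a channel.** Pilot energy allocation was studied in [10]. The $1/M$ and $1/\sqrt M$ power laws for data transmission with linear receivers are due to [11]. Power iteration through a reciprocal channel appears in [12]. Our designs adapt these ideas. The main contribution is the matching lower bounds.

## III. System Model

### A. FL Model

There are $R$ rounds. In each round, client $k\in[K]$ draws a fresh update $s_k\in[-1,1]^d$. All updates are independent and have the same unknown distribution, with mean $\theta$. After the last round the BS outputs $\hat\theta$ and incurs the risk

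$$d^{-1}\,\mathbb E|\hat\theta-\theta|^2 .$$

For $R=1$ this is the aggregation step of distributed stochastic gradient descent. For general $R$ it is the FL task with loss $\frac12|w-s|^2$, whose excess loss is $d/2$ times the risk.

### B. Communication Model

A round consists of $L$ fading blocks, and $T=d/L$ is an integer. Each block has $n$ slots, where $n\ge 2T$ is arbitrary. In slot $t$ of a block the BS receives

$$y_t=\sum_{k=1}^K h_kx_{k,t}+z_t\in\mathbb C^M .$$

The channels $h_k$ and noises $z_t$ are independent $\mathcal{CN}(0,I_M)$ vectors. The matrix $H=[h_1,\dots,h_K]$ is redrawn in every block and is not given to the BS. In every block and for every realization,

$$\sum_t|x_{k,t}|^2\le P .$$

Shared and private randomness are allowed. Clients keep no private state between rounds, but their encoders may depend on everything the BS received in earlier rounds. We consider two classes.

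- In a **blind** protocol, each client maps its whole update to its $L$ codewords by an arbitrary randomized map.
- In an **interactive** protocol, each symbol may also depend on all earlier outputs at the BS, and on the client's own channels in the current and earlier blocks of the round. This covers unlimited use of a noiseless reciprocal downlink.

The minimax risks are $D_{\rm blind}\ge D_{\rm int}$. We write

$$\rho=KP,\qquad \psi(\rho)=\max_{0\le p\le\rho}\frac{p(\rho-p)}{1+p}=(\sqrt{1+\rho}-1)^2 .$$

The maximizer is $p=\sqrt{1+\rho}-1$.

## IV. Random Orthogonalization with a Noisy Pilot

Assign $T$ coordinates to each block. Take $p=\sqrt{1+\rho}-1$ and $p'=\rho-p$.

**(U1) Common pilot.** Every client sends $\sqrt{p/K}$, and the BS receives $y_0$.

**(U2) Model transmission.** For coordinate $j$, client $k$ sends $\sqrt{p'/(KT)}\,s_{k,j}$, and the BS receives $y_j$.

**(U3) Projection.** The BS computes $\operatorname{Re}(y_0^Hy_j)/(M\sqrt{pp'/T})$ and averages over rounds.

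Condition on the updates, and let $\bar s_j$ be their average in coordinate $j$. At each antenna, $(y_0,y_j)$ is a complex Gaussian pair. Its variances are $a=1+p$ and $c\le1+p'/T$, and its covariance is $b=\sqrt{pp'/T}\,\bar s_j$. Hence $\operatorname{Re}(\bar y_0y_j)$ has mean $b$ and variance $(ac+b^2)/2$. The estimate is unbiased, and

$$D_{\rm blind}\le\frac1R\left(\frac1K+\frac{T+2\rho}{2M\psi(\rho)}\right).\tag{1}$$

## V. Designs That Use Reciprocity

### A. Phase Compensation

As in [4], client $k$ sends $\sqrt{P/T}\,s_{k,j}\,\bar h_{k,1}/|h_{k,1}|$. The BS divides the real part of its first antenna's output by $K\sqrt{P/T}\,\sqrt\pi/2$. This estimate is unbiased, and averaging over rounds gives

$$D_{\rm int}\le\frac1R\left(\frac4{\pi K}+\frac{2T}{\pi K\rho}\right).\tag{2}$$

### B. Iterated Channel Echoes

Fix positive integers $q\le M$ and $m$, and numbers $B,\mu>0$ and $0<\eta<1$. Let $[\cdot]_B$ denote projection onto the ball of radius $B$. Each block uses $T+qm$ slots.

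**(E1) Beam training.** For $i=1,\dots,q$, start from the basis vector $f_i=e_i$ and repeat the following $m$ times. Client $k$ learns $h_k^Hf_i$ from the downlink and sends $a[h_k^Hf_i]_B$, where $a^2=\eta P/(qmB^2)$. The BS replaces $f_i$ by $y/(aK)$.

**(E2) Model transmission.** Client $k$ forms $g_k=(h_k^Hf_i)_{i\le q}$ and $\hat g_k=[g_k]_{\sqrt{q\mu}}$. The $T$ coordinates are divided as evenly as possible among the beams. For a coordinate $j$ on beam $i$, the client sends $c\,\hat g_{k,i}s_{k,j}$, where

$$c^2=\frac{(1-\eta)P}{\lceil T/q\rceil q\mu}.$$

**(E3) Projection.** Put $w_k=\bar g_{k,i}\hat g_{k,i}\ge0$ and $\bar w=\mathbb Ew_k$. The BS computes $\operatorname{Re}(f_i^Hy)/(cK\bar w)$ and averages over rounds.

The energy limit holds by construction. The estimate from one round is unbiased, with variance at most

$$\frac{\mathbb E|f_i|^2/(2c^2)+K\,\mathbb Ew_1^2+\operatorname{Var}(\sum_kw_k)}{K^2\bar w^2}.\tag{3}$$

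## VI. Performance Analyses

### A. Blind Codes

**Theorem 1 (Optimality of random orthogonalization).** *Consider any sequence of systems with $K\to\infty$ and*

$$D_0:=\frac1R\left(\frac1K+\frac{T}{2M\psi(\rho)}\right)\to0 .$$

*Suppose that either $\rho\to0$, or $\rho$ is bounded and $M/K\to\infty$. Then $D_{\rm blind}=(1+o(1))D_0$, and the design of Section IV attains this risk.*

The proof is in Appendix C. No growth condition is placed on $L$ or $n$.

**Remark 1.** The design spends the fraction $1/(1+\sqrt{1+\rho})$ of its energy on the pilot. If the sum channel were known for free, $\rho$ would replace $\psi(\rho)$ in its noise term. Under the hypotheses of Theorem 1, no blind code recovers any of this loss to first order.

### B. Interactive Protocols

**Theorem 2 (Power scaling law).** *For all $K,M,L,T,R$ and $P>0$, up to absolute constant factors,*

$$D_{\rm int}\asymp\min\left\{1,\ \frac1R\left(\frac1K+\frac{T}{\rho\,(K+M\min\{1,\rho\})}\right)\right\}.$$

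The proof is in Appendix D.

**Remark 2.** Channel noise and sampling noise have the same order when the energy per coordinate satisfies

$$\frac PT\asymp\begin{cases}1/K,&M\le K,\\ 1/M,&K\le M\le KT,\\ 1/\sqrt{KMT},&M\ge KT.\end{cases}$$

Thus the required power falls as $1/M$ only up to $M\asymp KT$. No amount of interaction extends that range by more than a constant factor.

**Theorem 3 (Optimality of iterated echoes).** *Let $\lambda=(\sqrt K+\sqrt M)^2$. Suppose that $K,M,\rho\to\infty$, that $KT/(\lambda\rho)\to\infty$, and that $T/(R\lambda\rho)\to0$. Then*

$$D_{\rm int}=(1+o(1))\frac{T}{2R\lambda\rho}.$$

*The design of Section V-B approaches this risk when $M/K$ is bounded. Random orthogonalization attains it when $M/K\to\infty$.*

The proof is in Appendix E.

## VII. Conclusions

In the model of Section III, we determined the order of the minimax error for all interactive protocols. We also found its exact asymptotics in two regimes, attained by a common pilot and by repeated echoes. The exact constant for interactive protocols at bounded $\rho$ remains open. So does the constant when $\rho\to\infty$ and sampling noise is comparable to channel noise.

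## Appendix A: Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letter $C$ denotes an absolute constant. Hermitian matrices are treated as vectors in a real Euclidean space. We use Bessel's inequality in the form

$$\mathbb E\,\xi\xi^\top\preceq\delta I\quad\Longrightarrow\quad|\mathbb E\,\xi v^\top|^2\le\delta\,\mathbb E|v|^2 .\tag{4}$$

Fix $0<\tau\le1/2$. For $\theta\in[-\tau,\tau]^d$, let the $s_{k,j}$ be independent signs with means $\theta_j$. Put

$$\sigma_{k,j}=\frac{s_{k,j}-\theta_j}{\sqrt{1-\theta_j^2}},\qquad S=\sum_k\sigma_k .$$

The $\sigma_{k,j}$ have mean zero, variance one and fourth moment at most $3$. By Hoeffding's lemma they are sub-Gaussian with variance proxy $(1-\tau^2)^{-1}$. The Donsker–Varadhan inequality, applied to linear functions, therefore gives for any observation $O$

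$$\mathbb E\big|\mathbb E[\sigma_k\mid O]\big|^2\le\frac{2}{1-\tau^2}\,I(\sigma_k;O).\tag{5}$$

Condition on the shared randomness and all earlier rounds. Let $Y$ be the output of the current round. Let $\omega_k$ consist of client $k$'s update and private randomness. Define

$$J=\mathbb E\big|\mathbb E[S\mid Y]\big|^2\le Kd .$$

The score of $Y$ for $\theta_j$ is $\mathbb E[S_j\mid Y]/\sqrt{1-\theta_j^2}$, and conditional Fisher information adds over rounds.

Suppose that $J\le J^*$ for every such $\theta$ and every one-round protocol in a class. Use the product prior with marginal density $\tau^{-1}\cos^2(\pi\theta_j/2\tau)$. The van Trees inequality [13] bounds the Bayes risk of coordinate $j$ below by $(\mathbb EI_{jj}+\pi^2/\tau^2)^{-1}$, where $I_{jj}$ is its Fisher information. The required regularity holds because the likelihood is polynomial in $\theta$. By Jensen's inequality, the minimax risk of the class satisfies

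$$D\ge\left(\frac{RJ^*}{(1-\tau^2)d}+\frac{\pi^2}{\tau^2}\right)^{-1}.\tag{6}$$

## Appendix B: Lemmas

**Lemma 1 (Linearization).** *Consider one blind round with $N$ clients and $P\le1/100$. Let $x_{k,b}\in\mathbb C^n$ be the codeword of client $k$ in block $b$, and set*

$$v_{k,b}=\sqrt M\,x_{k,b}x_{k,b}^H,\qquad A_b=\sum_k\mathbb E\,\sigma_kv_{k,b}^\top,\qquad A=[A_1,\dots,A_L],\qquad V=LMP^2 .$$

*For every orthogonal projector $\Pi$ on $\mathbb R^d$,*

$$\sqrt J\le|(I-\Pi)A|+\sqrt{N\operatorname{rank}\Pi}+CN\sqrt V\,\big(N^{-1/6}+\sqrt P\big).$$

*Proof.* Antenna $i$ in block $b$ receives $\sum_kh_{k,b,i}x_{k,b}+z_{b,i}\in\mathbb C^n$. Let $Z=(z_{b,i})$.

*Step 1: virtual antennas.* Put $\Gamma=\lceil N^{1/3}\rceil$. For each client, define an observation $U_k$ with rows

$$u_{k,b,i}=h_{k,b,i}x_{k,b}+z_{k,b,i},\qquad b\le L,\quad i\le\Gamma M .$$

For $i\le M$, use the actual channel and the actual noise $z_{b,i}$. For $i>M$, use fresh independent copies. Let $m_k=\mathbb E[\sigma_k\mid U_k]$.

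The other clients' variables $(\omega_l,h_l)_{l\ne k}$ are independent of $(\sigma_k,U_k)$. Together with $U_k$ they determine $Y$. Hence

$$\mathbb E[S\mid Y]=\mathbb E\Big[\sum_km_k\,\Big|\,Y\Big].\tag{7}$$

Given its codeword $x$, a row has relative entropy $|x|^2-\log(1+|x|^2)\le P^2/2$ from pure noise. Thus (5) gives $\mathbb E|m_k|^2\le2\Gamma V$. The $m_k$ are independent given $Z$, so

$$\Big\|\sum_k\big(m_k-\mathbb E[m_k\mid Z]\big)\Big\|_2\le\sqrt{2N\Gamma V}.\tag{8}$$

*Step 2: terms involving several rows.* Take the conditional expectation of $m_k$ given all its noise rows. Expand it in the orthogonal Hoeffding decomposition [14], as $\sum_{\mathcal I}F_{\mathcal I}$ over sets $\mathcal I$ of rows. We have $F_\emptyset=0$, and $\mathbb E[m_k\mid Z]$ retains exactly the sets consisting of actual rows.

By symmetry, $\|F_{\mathcal I}\|_2$ depends only on how many rows $\mathcal I$ has in each block. Among sets with given counts, the retained fraction is at most $\Gamma^{-|\mathcal I|}$. Therefore

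$$\Big\|\mathbb E[m_k\mid Z]-\sum_{b}\sum_{i\le M}\mathbb E[m_k\mid z_{b,i}]\Big\|_2^2\le\Gamma^{-2}\,\mathbb E|m_k|^2\le\frac{2V}\Gamma .\tag{9}$$

*Step 3: a single row.* Drop the indices and write the row as $u=hx+z$. Let $U'$ be the remaining rows and $m'=\mathbb E[\sigma\mid U']$. Let $(\tilde\sigma,\tilde x)$ be a conditionally independent draw from the posterior given $U'$, and let $\langle\cdot\rangle$ denote the average over this draw. The likelihood ratio of the row against pure noise is

$$\ell=\frac1{1+|\tilde x|^2}\exp\frac{|\tilde x^Hu|^2}{1+|\tilde x|^2}.$$

Bayes' rule and $\mathbb E[m'\mid z]=0$ give

$$\mathbb E[m\mid z]=\mathbb E\big[(\tilde\sigma-m')\,\ell/\langle\ell\rangle\;\big|\;z\big].$$

Put $a=|\tilde x^Hz|^2-|\tilde x|^2$. Given $(x,\tilde x)$, the variables $\tilde x^Hz$ and $h\tilde x^Hx$ are Gaussian, with variances at most $P$ and $P^2$. Hence $\|a\|_6\le CP$ and $\|\log\ell-a\|_6\le CP^{3/2}$.

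Also $|\log\ell|\le|\tilde x^Hu|^2+P$. This gives $\|\log\ell\|_{24}\le CP$ and $\mathbb Ee^{24|\log\ell|}\le C$. It follows that

$$\|\ell-1-a\|_6\le CP^{3/2},\qquad\|1/\langle\ell\rangle\|_6\le\|1/\ell\|_6\le C .$$

Now use the identity

$$\frac\ell{\langle\ell\rangle}=1+(\ell-\langle\ell\rangle)+\frac{(\ell-\langle\ell\rangle)(1-\langle\ell\rangle)}{\langle\ell\rangle}.$$

By Hölder's inequality, $\ell/\langle\ell\rangle=1+a-\langle a\rangle+e$ with $\|e\|_2\le CP^{3/2}$.

The terms $1$ and $\langle a\rangle$ contribute nothing, because $\langle\tilde\sigma-m'\rangle=0$. The vector $\tilde\sigma-m'$ is independent of $z$ and has second moment matrix at most $I$. Applying (4) conditionally on $z$, we obtain

$$\mathbb E[m\mid z]=\mathbb E\big[(\sigma-m')(xx^H)^\top\big](zz^H-I)+e'(z),\qquad\|e'\|_2\le CP^{3/2}.$$

The remainder $e'$ has mean zero, since the other two terms do. Remainders from different rows are therefore orthogonal. Their sum for one client has $L^2$ norm at most $C\sqrt{VP}$.

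Write $m'_{k,b}$ for $m'$ when a row of block $b$ is omitted. Define

$$\zeta_b=M^{-1/2}\sum_{i\le M}(z_{b,i}z_{b,i}^H-I),\qquad A'_b=\sum_k\mathbb E\,m'_{k,b}v_{k,b}^\top .$$

The stacked vector $\zeta$ has identity covariance. With (8) and (9), we have shown

$$\Big\|\sum_km_k-(A-A')\zeta\Big\|_2\le CN\sqrt V\big(N^{-1/6}+\sqrt P\big).\tag{10}$$

*Step 4: removing $A'$.* Let $\delta=N^{-1/3}$. Let $\Pi'$ project onto the eigenvectors of $N^{-1}\sum_k\mathbb Em_km_k^\top$ whose eigenvalues exceed $\delta$. Its rank is at most $2\Gamma V/\delta$.

Each $m'_{k,b}$ is a conditional expectation of $m_k$, so its second moment matrix is at most that of $m_k$. Apply (4) in each block, with $k$ drawn uniformly. This gives $|(I-\Pi')A'|\le N\sqrt{\delta V}$.

Let $\Pi''$ project onto the sum of the ranges of $\Pi$ and $\Pi'$. On that subspace,

$$\|\Pi''\mathbb E[S\mid Y]\|_2^2\le\mathbb E|\Pi''S|^2\le N\operatorname{rank}\Pi+CN^{5/3}V .$$

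On its complement, use (7), (10) and the bound on $A'$. Adding the two norms proves the lemma. ∎

**Lemma 2 (Pilot and data).** *Let $\sigma$ be distributed as $\sigma_k$. Let $x\in\mathbb C^n$ have any joint law with $\sigma$ such that $|x|^2\le\rho$.*

*(a) We have $\displaystyle|\mathbb E\,\sigma(xx^H)^\top|^2\le\frac{1+\tau}{1-\tau}\cdot\frac{\rho^2}2$.*

*(b) Let $Q=\mathbb Exx^H$, $w=(I+Q)^{-1/2}x$ and $A=\mathbb E\,\sigma(ww^H)^\top$. For each integer $r\ge1$, there is a projector $\Pi$ of rank at most $r$ with*

$$|(I-\Pi)A|\le\sqrt{2\psi(\rho)}+5\rho\,r^{-1/12}.$$

*Proof.* (a) Independently in each coordinate, flip the more likely sign with probability $|\theta_j|/(1+|\theta_j|)$. This produces a uniform sign vector $\xi$ with

$$\mathbb E[\xi_j\mid\sigma,x]=\sigma_j\sqrt{\frac{1-|\theta_j|}{1+|\theta_j|}} .$$

Let $X(\xi)=\mathbb E[xx^H\mid\xi]$. By symmetry and (4),

$$|\mathbb E\,\xi X(\xi)^\top|^2\le\tfrac14\mathbb E|X(\xi)-X(-\xi)|^2\le\rho^2/2 .$$

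The last step holds because positive semidefinite matrices have nonnegative inner products. Rescaling the rows proves (a).

(b) By (4), $|A|\le\rho$. Let $\Pi$ project onto the top $r$ left singular vectors of $A$, or all of them if there are fewer. Put $\beta=|(I-\Pi)A|$. We may assume $\beta\ge\rho r^{-1/12}$.

The matrix $(I-\Pi)A/\beta$ has Frobenius norm one and operator norm at most $\epsilon:=r^{-5/12}$. Regard its rows as Hermitian matrices $G_j$, and put $G=\sum_j\sigma_jG_j$. Then

$$\beta=\mathbb E\,w^HGw .$$

The matrix $\sum_jG_j^2$ has trace one. Let $\Pi_1$ project onto its eigenvectors with eigenvalues above $\delta:=\epsilon^{4/5}$, and let $\Pi_2=I-\Pi_1$. The rank of $\Pi_1$ is at most $1/\delta$. We bound the three blocks of $G$.

*First diagonal block.* Hermitian matrices on the range of $\Pi_1$ form a space of dimension at most $\delta^{-2}$. Hence $\mathbb E\|\Pi_1G\Pi_1\|\le\epsilon/\delta$.

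*Second diagonal block.* Put $G'_j=\Pi_2G_j\Pi_2$. Then $\sum_jG_j'^2$ has norm at most $\delta$ and trace at most one. Expand the fourth moment, using $\mathbb E\sigma_j^4\le3$ and $\operatorname{tr}(G'_iG'_jG'_iG'_j)\le\operatorname{tr}(G_i'^2G_j'^2)$. This gives

$$\mathbb E\operatorname{tr}(\Pi_2G\Pi_2)^4\le3\operatorname{tr}\Big(\sum_jG_j'^2\Big)^2\le3\delta .$$

Thus $\mathbb E\|\Pi_2G\Pi_2\|\le(3\delta)^{1/4}$.

*Off-diagonal block.* Put $X_j=\Pi_2G_j\Pi_1$ and $X=\sum_j\sigma_jX_j$. Since $G_j$ is Hermitian, $\sum_j|X_j|^2\le1/2$.

For orthogonal vectors $e,y$ with $|e|=1$, the operator norm bound gives $\sum_i|y^HG_ie|^2\le\epsilon^2|y|^2$. Apply this with $y=X_je'$, and sum over $j$ and over $e,e'$ in an orthonormal basis of the range of $\Pi_1$. We get

$$\mathbb E|X^HX-\mathbb EX^HX|^2\le2\sum_{i,j}|X_i^HX_j|^2\le\epsilon^2/\delta .$$

Let $p=\operatorname{tr}(\Pi_1Q)$. Since $\mathbb Eww^H=Q(I+Q)^{-1}\preceq Q$, we have $\mathbb E|\Pi_2w|^2\le\rho-p$. By concavity of $t/(1+t)$, every unit vector $e$ in the range of $\Pi_1$ satisfies $\mathbb E|e^Hw|^2\le p/(1+p)$. The matrix $\mathbb EX^HX$ is supported on that range and has trace at most $1/2$. Therefore

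$$\mathbb E|Xw|^2\le\frac{p}{2(1+p)}+\frac{\rho\epsilon}{\sqrt\delta}.$$

By Cauchy–Schwarz and the definition of $\psi$,

$$2\,|\mathbb E(\Pi_2w)^HXw|\le\sqrt{2\psi(\rho)}+2\rho\,\epsilon^{1/2}\delta^{-1/4}.$$

The diagonal blocks contribute at most $\rho\epsilon/\delta+\rho(3\delta)^{1/4}$ to $\beta$. The three error terms total at most $5\rho\epsilon^{1/5}=5\rho r^{-1/12}$. ∎

**Lemma 3.** *Every interactive round satisfies*

$$J\le\frac{2}{1-\tau^2}\,L\rho\,(\sqrt K+\sqrt M+1)^2 .$$

*Proof.* In each slot, realize the channel as

$$u=\|H\|x+z',\qquad y=\frac{Hu}{\|H\|}+z''.$$

Here $z'\sim\mathcal{CN}(0,I_K)$ and $z''\sim\mathcal{CN}(0,I-HH^H/\|H\|^2)$ are independent given $H$. Let $O$ contain all the $H$, $z''$ and $u$ of the round. It determines $Y$.

The likelihood of $O$ is a product of factors, each depending on a single $\omega_k$. The $\sigma_k$ are therefore independent given $O$. Since they are also independent and centered a priori, their posterior means are orthogonal in $L^2$. By (5),

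$$J\le\sum_k\mathbb E|\mathbb E[\sigma_k\mid O]|^2\le\frac2{1-\tau^2}\,I(\sigma_1,\dots,\sigma_K;O).$$

Comparing the $u$'s with pure noise bounds this information by $L\rho\,\mathbb E\|H\|^2$. Finally, $\Pr(\|H\|>\sqrt K+\sqrt M+t)\le e^{-t^2}$ for $t\ge0$ [15, Ch. 6]. Hence $\mathbb E\|H\|^2\le(\sqrt K+\sqrt M+1)^2$. ∎

**Lemma 4.** *Every interactive round satisfies $J\le CL\rho\,(K+M\rho)$.*

*Proof.* Let $O_k$ consist of $Y$ and the updates, private randomness and channels of the other clients. By Cauchy–Schwarz and (5),

$$J\le3K\sum_kI(\sigma_k;O_k).$$

It suffices to show $I(\sigma_k;O_k)\le CLP(1+MP)$.

Given the other clients' variables, their signals can be subtracted causally. What remains is $u_t=hx_t+z_t$. By the chain rule and convexity, it is enough to bound the relative entropy of one block from pure noise, conditionally on $\omega_k$ and on all earlier channels and outputs. Under this conditioning, $x_t$ depends only on $h$ and the earlier outputs of the block.

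Replace each slot by a unit time interval on which $dU=hx_t\,dt+dW$, where $W$ is standard complex Brownian motion. This can only increase the relative entropy. Let $\mathcal F_t$ be the filtration of $U$, and put $\kappa_t=\|\mathbb E[hh^H\mid\mathcal F_t]\|$. The innovation representation and Girsanov's theorem [16] bound the relative entropy by

$$\mathbb E\int\big|\mathbb E[hx_t\mid\mathcal F_t]\big|^2dt\le\mathbb E\int\kappa_t|x_t|^2dt\le P\,\mathbb E\sup_t\kappa_t .$$

The process $\kappa_t$ is a submartingale. Let $f$ be a top unit eigenvector of $\mathbb E[hh^H\mid\mathcal F_n]$. Doob's inequality gives $\mathbb E\sup_t\kappa_t\le2(\mathbb E|f^Hh|^4)^{1/2}$.

Under the reference law in which $U$ is pure noise independent of $h$, the variable $|f^Hh|^2$ is standard exponential. The log-likelihood ratio against that law is

$$\Lambda=|h|^2\int|x_t|^2dt+2\operatorname{Re}\int\bar x_th^HdW ,$$

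and $\|\Lambda\|_2\le C(1+MP)$. Changing measure on the event $\{\Lambda\le a/2\}$ yields

$$\Pr(|f^Hh|^2>a)\le\Pr(\Lambda>a/2)+e^{-a/2}.$$

Integrating gives $\mathbb E|f^Hh|^4\le C(1+MP)^2$, as required. ∎

## Appendix C: Proof of Theorem 1

By passing to subsequences, we may assume one of two cases:

1. $\rho\to0$;
2. $\rho\to\rho_0\in(0,\infty)$ and $M/K\to\infty$.

For the upper bound, the extra term $\rho/(M\psi)$ in (1) is $o(T/(M\psi))$ in case 1 and $o(1/K)$ in case 2.

For the lower bound, put $J_0=2LM\psi(\rho)$ and fix an integer $\nu$. We may assume that $\nu$ divides $K$. Indeed, adding fewer than $\nu$ silent clients leaves $J$ unchanged and changes $K$ and $J_0$ by factors $1+o(1)$.

Partition the clients uniformly at random into $\nu$ groups of size $N=K/\nu$. Conditional expectations below also condition on this partition. For a group $\mathcal G$, define

$$\phi_{\mathcal G}=\mathbb E\Big[\sum_{k\in\mathcal G}\sigma_k\,\Big|\,Y,(\omega_l)_{l\notin\mathcal G}\Big],\qquad\bar J=\mathbb E|\phi_{\mathcal G}|^2 .$$

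**The information in one group.** Given the other groups' updates and private randomness, their signals are Gaussian noise. The total noise covariance in block $b$ is

$$\Sigma_b=I+\sum_{l\notin\mathcal G}x_{l,b}x_{l,b}^H .$$

After whitening, Lemma 1 applies to the codewords $\Sigma_b^{-1/2}x_{k,b}$, since $P\to0$. Draw $k$ uniformly from $\mathcal G$, and set $\sigma=\sigma_k$ and $x=\sqrt K\,x_{k,b}$. With $\mathcal G$ and $\Sigma_b$ fixed, the quantities in Lemma 1 are

$$A_b=\frac{\sqrt M}\nu\,\mathbb E\,\sigma\big(\Sigma_b^{-1/2}xx^H\Sigma_b^{-1/2}\big)^\top,\qquad N\sqrt V=\frac{\rho\sqrt{LM}}\nu .$$

In case 1, take $\Pi=0$ and use Lemma 2(a). Since $2\psi(\rho)\sim\rho^2/2$,

$$\nu^2\bar J\le\left(\frac{1+\tau}{1-\tau}+o(1)\right)J_0 .\tag{11}$$

In case 2, let $Q_b=\mathbb Exx^H=\nu\sum_{k\in\mathcal G}\mathbb Ex_{k,b}x_{k,b}^H$, and put $\Delta_b=|\Sigma_b-I-Q_b|$. Then

$$\|\Delta_b\|_2\le\rho\big(\nu^{-1}+K^{-1/2}+N^{-1/2}\big).$$

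The three terms come from omitting the group, replacing all $K$ outer products by their means, and sampling the group without replacement.

On matrices bounded below by $I$, the map $\Sigma\mapsto\Sigma^{-1/2}$ is $\frac12$-Lipschitz in operator norm. By (4), replacing $\Sigma_b$ with $I+Q_b$ changes $A_b$ by at most $\sqrt M\rho\Delta_b/\nu$.

Apply Lemma 2(b) in each block. Let $\Pi$ project onto the sum of the resulting subspaces, so that its rank is at most $Lr$. Lemma 1 and Minkowski's inequality give

$$\frac{\nu\sqrt{\bar J}}{\sqrt{LM}}\le\sqrt{2\psi(\rho)}+5\rho r^{-1/12}+\rho^2\Big(\frac1\nu+\frac2{\sqrt N}\Big)+\sqrt{\frac{\nu rK}M}+C\rho\big(N^{-1/6}+\sqrt P\big).\tag{12}$$

Fix $\eta>0$. Choose $\tau$ small, and then $r$ and $\nu$ large. In either case, (11) or (12) eventually gives

$$\nu^2\bar J\le(1+\eta)J_0,$$

uniformly over $\theta$ and over all blind codes.

**Combining the groups.** For $0\le\alpha\le1$, let

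$$\Xi=\alpha S+(1-\alpha)\sum_{\mathcal G}\phi_{\mathcal G}.$$

Then $\mathbb E[\Xi\mid Y]=\mathbb E[S\mid Y]$. Moreover $\mathbb E\,S^\top\phi_{\mathcal G}=\bar J$, because $\phi_{\mathcal G}$ has mean zero given the other groups. Consequently,

$$J\le\mathbb E|\Xi|^2\le\alpha^2Kd+(1-\alpha)^2\nu^2\bar J+2\alpha(1-\alpha)\nu\bar J .$$

Taking $\alpha=J_0/(Kd+J_0)$ gives

$$J\le(1+\eta)\Big(1+\frac2\nu\Big)\left(\frac1{Kd}+\frac1{J_0}\right)^{-1}=(1+\eta)\Big(1+\frac2\nu\Big)\frac d{RD_0}.$$

Insert this bound in (6). Since $D_0\to0$,

$$\liminf\frac{D_{\rm blind}}{D_0}\ge\frac{1-\tau^2}{(1+\eta)(1+2/\nu)} .$$

The right side can be made arbitrarily close to one. ∎

## Appendix D: Proof of Theorem 2

Put $\mathcal A=K+M\min\{1,\rho\}$. Lemma 3 for $\rho\ge1$ and Lemma 4 for $\rho\le1$ give $J\le\min\{Kd,\,CL\rho\mathcal A\}$. The lower bound follows from (6) with $\tau=1/2$.

The zero estimate has risk at most one. If $M\min\{1,\rho\}\le K$, the remaining upper bound follows from (2). Otherwise use (1) and $\psi(\rho)\ge\rho\min\{1,\rho\}/6$. These give

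$$\frac{\rho}{M\psi(\rho)}\le\frac6K,\qquad\frac{T}{2M\psi(\rho)}\le\frac{6T}{\rho\mathcal A}.\qquad∎$$

## Appendix E: Proof of Theorem 3

The lower bound follows from Lemma 3 and (6), by taking the limit along the sequence and then letting $\tau\to0$.

For the upper bound, the hypotheses imply $T/\rho\to\infty$ and $1/K=o(T/(\lambda\rho))$. Pass to a subsequence with $M/K\to\beta\in[0,\infty]$. If $\beta=\infty$, then (1) suffices, since $\psi(\rho)\sim\rho$ and $\lambda\sim M$.

Assume $\beta<\infty$, and put $\mathsf W=HH^H/K$. All moments of $\|\mathsf W\|$ are bounded. By the Marchenko–Pastur theorem, $M^{-1}\mathbb E\operatorname{tr}\mathsf W^t\to\mu_t$. The $\mu_t$ are the moments of a law on $[0,\infty)$ with right endpoint $(1+\sqrt\beta)^2$, which is the point mass at one when $\beta=0$. Thus

$$\mu_{2m+1}/\mu_{2m}\to(1+\sqrt\beta)^2\qquad(m\to\infty).\tag{13}$$

Use the design of Section V-B with fixed $m,q,B,\eta$ and with $\mu=\mu_{2m+1}$. It eventually fits in $2T$ slots. A training step is

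$$f\longmapsto K^{-1}H[H^Hf]_B+\frac z{aK},$$

with entrywise clipping. Since $\rho\to\infty$, we have $1/(aK)=o(K^{-1/2})$. The noise term therefore tends to zero in every $L^p$.

**Fluctuations.** View the iterates as functions of $H$ and the training noises. By induction, the derivative of each $f_i$ has operator norm $O(K^{-1/2})$ in every $L^p$. The derivative of $H^Hf_i$ then has norm $O(1)$ in every $L^p$.

The weight $w_k$ is a Lipschitz function of $g_k$ that vanishes at zero. Hence the gradient of $\sum_kw_k$ has expected squared norm $O(K)$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\sum_kw_k)=O(K)$. By exchangeability, $\mathbb E|g_1|^2=K^{-1}\sum_i\mathbb E|H^Hf_i|^2=O(1)$, so $\mathbb Ew_1^2=O(1)$.

**Means.** By unitary invariance, $\bar w$ and $\mathbb E|f_i|^2$ are unchanged if training starts from an independent uniformly random orthonormal frame. As $M\to\infty$, this frame can be coupled within $o(1)$ in every $L^p$ to independent vectors $\xi_i\sim\mathcal{CN}(0,I/M)$.

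Compare training with the ideal iterates $\mathsf W^t\xi_i$. Given $H$, the variable $h_k^H\mathsf W^t\xi_i$ is Gaussian with variance $|\mathsf W^th_k|^2/M$, so all its moments are bounded. Clipping changes it by $O(1/B)$ in every $L^p$. The noiseless training map is $\|\mathsf W\|$-Lipschitz. Induction and Hölder's inequality therefore give

$$\|f_i-\mathsf W^m\xi_i\|_p\le C_{m,p,\beta}/B+o(1).$$

For the ideal beams, $\mathbb E|\mathsf W^m\xi_i|^2\to\mu_{2m}$. The conditional variance $|\mathsf W^mh_k|^2/M$ has mean tending to $\mu$. Its variance is $O(1/M+1/K)$, again by the Poincaré inequality. The ideal $g_k$ thus converges in distribution, with all moments, to $\mathcal{CN}(0,\mu I_q)$.

By symmetry among the beams, $\bar w=q^{-1}\mathbb E|g_k||\hat g_k|$. Under the limiting Gaussian law, this tends to $\mu$ as $q\to\infty$. By exchangeability of the clients and the Lipschitz property of $w_k$, passing from the ideal beams to the actual ones changes $\bar w$ by $O(1/B)+o(1)$.

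Choose $q$ and then $B$ sufficiently large. Eventually

$$\bar w\ge(1-\eta)\mu_{2m+1},\qquad\mathbb E|f_i|^2\le(1+\eta)\mu_{2m}.$$

Substituting in (3) gives

$$R\,D_{\rm int}\le(1+o(1))\,\frac{1+\eta}{(1-\eta)^3}\cdot\frac{T\mu_{2m}}{2K\rho\,\mu_{2m+1}}+O(1/K).$$

The last term is negligible. Let $\eta\to0$ and $m\to\infty$, and use (13). ∎

## References

[1] X. Wei, C. Shen, J. Yang and H. V. Poor, "Random orthogonalization for federated learning in massive MIMO systems," arXiv:2210.09881, 2022.

[2] M. Goldenbaum and S. Stańczak, "On the channel estimation effort for analog computation over wireless multiple-access channels," *IEEE Wireless Commun. Lett.*, 2014.

[3] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni and H. V. Poor, "Blind federated edge learning," *IEEE Trans. Wireless Commun.*, 2021.

[4] T. Sery and K. Cohen, "On analog gradient descent learning over multiple access fading channels," *IEEE Trans. Signal Process.*, 2020.

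[5] M. Dahl, Z. Chen and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453, 2026.

[6] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, 2008.

[7] C.-Z. Lee, L. P. Barnes and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[8] S. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[9] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890, 2019.

[10] B. Hassibi and B. M. Hochwald, "How much training is needed in multiple-antenna wireless links?" *IEEE Trans. Inf. Theory*, 2003.

[11] H. Q. Ngo, E. G. Larsson and T. L. Marzetta, "Energy and spectral efficiency of very large multiuser MIMO systems," *IEEE Trans. Commun.*, 2013.

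[12] T. Dahl, N. Christophersen and D. Gesbert, "Blind MIMO eigenmode transmission based on the algebraic power method," *IEEE Trans. Signal Process.*, 2004.

[13] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[14] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, 1981.

[15] G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach*. American Mathematical Society, 2017.

[16] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.
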